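# A Necessary and Sufficient Condition on the Kernel for the Inexact Entropic Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be convex and let $h$ be an arbitrary Bregman function. We consider sequences with nonincreasing values $f(x^k)$ such that
$$x^k\in\varepsilon_k\text{-}\operatorname{Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\},\qquad \inf\lambda_k>0,\qquad E=\sum\sqrt{\lambda_k\varepsilon_k}<\infty .$$
We prove that all bounded sequences of this kind converge, with values approaching the value at the limit at the rate of the exact method, if and only if $h$ satisfies a radial curvature condition. Once one Euclidean coordinate is added to $h$, the same condition is necessary and sufficient for convergence alone. Both equivalences allow boundary limits and extend to a scale of stricter tolerances. Interior limits are optimal, but boundary limits need not be. For the Shannon entropy and a solvable problem, the limiting relative gap is $O(1/\log(1/E))$ as $E\to0$, and this is sharp in the worst case.

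**Keywords:** Convex optimization, Bregman function, inexact proximal method, boundary convergence.

## 1. Introduction

Let $S\subset\mathbb R^n$ be nonempty, open and convex. We are concerned with the problem
$$(P):\quad \min\{f(x),\ x\in\overline S\},$$
where $f$ belongs to the set $\Gamma_0(\mathbb R^n)$ of proper closed convex functions and $\operatorname{dom}f\cap S\ne\emptyset$. Inexact Euclidean proximal methods go back to Rockafellar [14] and Auslender [1]. Eckstein [5] and Chen and Teboulle [2] studied the exact method with the Bregman distance $D_h$ of a kernel $h$. Kabbadj [9] combined the two ideas in the scheme
$$x^k\in\varepsilon_k\text{-}\operatorname{Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\},\qquad f(x^k)\le f(x^{k-1});$$
see [10] for a proximal gradient version. The main theorem of [9] gives convergence of bounded sequences when $\inf\lambda_k>0$ and $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$. It requires a strongly convex $C^2$ kernel with jointly convex $D_h$. It also requires $\overline{\operatorname{dom}f}\subset S$, which excludes boundary solutions.

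Boundary solutions are covered by the inexact methods of Kiwiel [11], Eckstein [6], Solodov and Svaiter [16], and Yang and Toh [17]. Their criteria constrain $\nabla h$ at the next proximal centre, and near the boundary an $\varepsilon$-minimizer gives no such control. Chen, Fan and So [3] prove convergence of Bregman iterates under a Kurdyka–Łojasiewicz type assumption on the objective.

The closest recent work with errors in function value is that of Schlisselberg, Sherman, Koren and Mansour [15], on the regret of online mirror descent. They obtain tight bounds for kernels with Lipschitz gradient. They also show that entropic iterates can stall near the boundary unless the errors are exponentially small.

In this paper we find the exact condition on the kernel. It asks that, for each $u\in\overline S$,
$$D_h(x+t(u-x),x)\le c_u t^2\qquad\text{for all }x\in S\text{ near }u\text{ and all }t\in[0,1].$$
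Our results for the above scheme are as follows.

- For bounded sequences with $\inf\lambda_k>0$ and $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$, the condition is equivalent to guaranteed convergence to a point $x^*$ with $f(x^k)-f(x^*)=O(1/\sum_{j\le k}\lambda_j)$. It is also equivalent to guaranteed convergence, without a rate, for the kernel $h(x)+\xi^2/2$. Theorem 4.5 proves this for a whole scale of tolerances.
- The condition holds on all of $\overline S$ for the kernels of [9]. It also holds for the usual separable entropies that are finite on $\overline S$, and for $\sum|x_i|^p$ with any $1<p<\infty$ (Proposition 2.5).
- For the kernels of [9], strong convexity and the $C^2$ assumption can be dropped. The inclusion $\overline{\operatorname{dom}f}\subset S$ can be replaced by the requirement that $\varepsilon_k$ be negligible compared with the distance from $x^k$ to the boundary (Corollary 4.6).
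- For the Shannon entropy we give a sharp bound on the loss of optimality when the total error is small (Theorem 4.7).

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $B(u,r)$ for a closed ball. We also put:

1. $\delta_k=\lambda_k\varepsilon_k$ and $\sigma_k=\lambda_1+\dots+\lambda_k$;
2. $d_k=\min\{1,\operatorname{dist}(x^k,\mathbb R^n\setminus S)\}$;
3. $F(u)=\{v\in\overline S:\ u-s(v-u)\in\overline S\text{ for some }s>0\}$, the smallest face of $\overline S$ containing $u$. If $u\in S$, then $F(u)=\overline S$.

## 2. Preliminaries

For $h:\overline S\to\mathbb R$, $x\in\overline S$ and $y\in S$, let
$$D(x,y)=D_h(x,y)=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle .$$
We keep three of the hypotheses of [9], with their labels.

$H_1$: $h$ is of class $C^1$ on $S$.

$H_2$: $h$ is strictly convex and continuous on $\overline S$.

$H_4$: $D(u,y^k)\to0$ whenever $y^k\in S$ and $y^k\to u\in\overline S$.

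Let $G(S)$ be the class of these functions. It contains every Bregman function with zone $S$. **Throughout the paper, $h\in G(S)$.** We put
$$\hat h(x,\xi)=h(x)+\xi^2/2,$$
so that $\hat h\in G(S\times\mathbb R)$.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Its *gauge* is
$$\psi(\delta)=\inf_{0<t\le1}\{\omega(t)+\delta/t\},\qquad\delta\ge0 .$$

Concavity gives $\omega(t)\ge t$, and $\omega(Kt)\le K\omega(t)$ for $1\le K\le1/t$. The gauge is nondecreasing, $\psi(\delta)\ge\delta$, and $\psi(\delta)\to0$ as $\delta\to0$.

If $\omega(t)=t^\alpha$ with $0<\alpha\le1$, then $\delta^{\alpha/(1+\alpha)}\le\psi(\delta)\le2\delta^{\alpha/(1+\alpha)}$ for $\delta\le1$. So for $\omega(t)=t$, the condition $\sum\psi(\delta_k)<\infty$ means exactly $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$.

**Definition 2.2.** For $u,v\in\overline S$, property $Q_\omega(u,v)$ holds if there are $c\ge1$ and $r>0$ such that
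$$D(x+t(v-x),x)\le c\,t\,\omega(t)\qquad\forall x\in S\cap B(u,r),\ \forall t\in[0,1].\tag{1}$$
The *radial curvature condition* is

$H_7(\omega)$: $Q_\omega(u,u)$ holds for every $u\in\overline S$.

Inequality (1) is a local version, with one fixed target, of the curvature constant used for the Frank–Wolfe method [8] and of the triangle scaling property [7].

**Lemma 2.3.**

(a) *For $a\in\overline S$ and $b,c\in S$,*
$$D(a,b)+D(b,c)-D(a,c)=\langle a-b,\nabla h(c)-\nabla h(b)\rangle.\tag{2}$$

(b) *Let $x\in S$, $v\in\overline S$, $0<t<1$, $z=x+t(v-x)$ and $q=\langle\nabla h(x)-\nabla h(z),x-v\rangle$. Then*
$$tq=D(x,z)+D(z,x),\qquad(1-t)q=D(v,x)-D(v,z)-D(z,x).\tag{3}$$

(c) *Let $u=\theta v+(1-\theta)w$ with $v,w\in\overline S$ and $0<\theta<1$. Then, for $x\in S$,*
$$\theta D(v,x)+(1-\theta)D(w,x)=D(u,x)+\theta h(v)+(1-\theta)h(w)-h(u).\tag{4}$$
*In particular, if $v\in F(u)$, then $D(v,\cdot)$ is bounded on $S$ near $u$.*

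*Proof.* Identities (2) and (4) follow by expanding $D$; the first is the three-point identity of [2]. Applying (2) to the triples $(x,z,x)$ and $(v,z,x)$ gives (3). The last assertion follows from (4) and $H_4$. $\square$

The next lemma is essentially [16, Theorem 2.4].

**Lemma 2.4.** *Let $a_k\in\overline S$ and $b_k\in S$ satisfy $D(a_k,b_k)\to0$. If one of the two sequences is bounded, then $a_k-b_k\to0$.*

*Proof.* For $a,b$ in the segment $[a_k,b_k]$, identity (4) and the convexity of $D(\cdot,b_k)$ give
$$h(a)+h(b)-2h\big(\tfrac{a+b}2\big)\le D(a,b_k)+D(b,b_k)\le2D(a_k,b_k).$$
Suppose that $\|a_k-b_k\|\ge r>0$ along a subsequence. Take for $[a,b]$ the subsegment of length $r$ at the bounded end, and pass to a convergent subsequence. The limiting inequality contradicts $H_2$. $\square$

**Proposition 2.5.**

(a) *If $u\in S$ and $\|\nabla h(x)-\nabla h(y)\|\le L\,\omega(\|x-y\|)$ for $x,y$ near $u$, then $Q_\omega(u,v)$ holds for all $v\in\overline S$.*

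(b) *Suppose that $\operatorname{Im}\nabla h=\mathbb R^n$ and that $D(v,\cdot)$ is convex on $S$ for each $v\in S$. Then $Q_\omega(u,v)$ holds with $\omega(t)=t$ for all $u\in\overline S$ and $v\in F(u)$.*

(c) *Let $h(x)=\sum\varphi_i(x_i)$ on a product of intervals. Suppose that $\varphi_i$ is $C^2$ outside a finite set $Z_i$ containing the finite endpoints of its interval, and that $(s-z)^2\varphi_i''(s)$ stays bounded as $s\to z$ for each $z\in Z_i$. Then $H_7(\omega)$ holds with $\omega(t)=t$.*

*Proof.* We have $D(x+t(v-x),x)\le tD(v,x)$. By Lemma 2.3(c), it therefore suffices to prove (1) for $t\le t_0$, with some $t_0>0$ independent of $x$.

(a) For $x$ near $u$ and $t$ small, the left side of (1) is at most $Lt\|v-x\|\,\omega(t\|v-x\|)$. This is $O(t\omega(t))$, uniformly in $x$.

(b) By continuity, $D(v,\cdot)$ is also convex for $v\in\overline S$. Choose $C$ and $r$ such that $D(v,\cdot)\le C$ on $S\cap B(u,2r)$, and put $s=r/(\|u-v\|+r)$. For $x\in S\cap B(u,r)$, let $y(\tau)=x+\tau(x-v)$. As long as $y(\tau)\in S$, let
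$$V(\tau)=D(v,y(\tau))=h(v)-h(y(\tau))+(1+\tau)\langle\nabla h(y(\tau)),x-v\rangle .$$
For $0\le\tau\le s$ we have $y(\tau)\in B(u,2r)$.

We claim that these points lie in $S$. This use of $H_4$ is related to the work of Pauwels [12]. Suppose instead that the ray first meets the boundary at $b=y(\tau_0)$, with $0<\tau_0\le s$. Since $0\le V\le C$ on $[0,\tau_0)$, the derivative of $h(y(\tau))$ is bounded there. Hence $h'(b;x-b)$ is finite.

Extend $h$ by $+\infty$ outside $\overline S$. At a point of its domain where a convex function has no subgradient, its directional derivative towards every interior point of the domain is $-\infty$ [13, Theorem 23.3]. So $h$ has a subgradient at $b$. This subgradient equals $\nabla h(y)$ for some $y\in S$, which contradicts strict convexity. The claim follows.

Now let $0<t<1$ and $z=y(-t)$. By (3),
$$V(0)-V(-t)=D(z,x)+(1-t)q\ge D(z,x)/t .$$
The convexity of $V$ then gives
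$$\frac{D(z,x)}{t^2}\le\frac{V(0)-V(-t)}t\le\frac{V(s)-V(0)}s\le\frac Cs .$$

(c) Let $x$ be near $u$ and $t\le1/2$. By Taylor's formula, a coordinate with $x_i\ne u_i$ contributes $\frac12t^2(x_i-u_i)^2\varphi_i''(s)$, for some $s$ between $u_i$ and $x_i$ with $|s-u_i|\ge|x_i-u_i|/2$. This is uniformly $O(t^2)$, whether or not $u_i\in Z_i$. $\square$

Part (c) applies to $s\log s$, to $-s^q$ for $0<q<1$, to $-\sqrt{1-s^2}$, and to $|s|^p$ for $1<p<\infty$.

**Example 2.6.** For every modulus $\omega$, some strongly convex kernel on $\mathbb R$ violates $H_7(\omega)$. Let $\Phi$ be even, with $\Phi(0)=0$ and $\Phi'(s)=\sqrt{\omega(\min\{s,1\})}$ for $s\ge0$. Put
$$h(x)=\tfrac12x^2+\sum_{j\ge1}2^{-j}\Phi(x-1/j).$$
Then $h\in G(\mathbb R)$ and
$$D\big((1-t)/j,\,1/j\big)\ge2^{-j}\Phi(t/j)\ge2^{-j}(2j)^{-3/2}\,t\sqrt{\omega(t)} .$$
Letting $t\to0$ for each fixed $j$ shows that $Q_\omega(0,0)$ fails.

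## 3. Proximal Point Algorithm

Let $\lambda_k>0$ and $\varepsilon_k\ge0$. A *run* for the kernel $h$ and the objective $f$ is a sequence $\{x^k\}_{k\ge0}\subset S\cap\operatorname{dom}f$ such that, for $k\ge1$,
$$\begin{cases}\lambda_kf(x^k)+D(x^k,x^{k-1})\le\lambda_kf(z)+D(z,x^{k-1})+\delta_k\quad\forall z\in\overline S,\\ f(x^k)\le f(x^{k-1}).\end{cases}\tag{5}$$
This is the algorithm of [9]. As observed there, the second line can always be enforced: if an approximate minimizer increases $f$, then $x^{k-1}$ itself satisfies the first line. A starting point outside $\operatorname{dom}f$ is handled by discarding the first term.

For exact runs, Chen and Teboulle [2] obtained the estimate $f(x^k)-f(v)\le D(v,x^0)/\sigma_k$. For $h=\frac12\|\cdot\|^2$ and $f=0$, every step of length at most $\sqrt{2\delta_k}$ is allowed. Thus the condition $\sum\sqrt{\delta_k}<\infty$ cannot be weakened even in the Euclidean case.

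The result that we improve is the following. It is not used in our proofs.

**Theorem 3.1** ([9, Theorem 4.9]). *Let $h\in G(S)$ also satisfy the level-boundedness and consistency hypotheses $H_3$ and $H_6$ of [9]. Assume that $\operatorname{Im}\nabla h=\mathbb R^n$, that $h$ is $C^2$ and strongly convex, that $D_h$ is jointly convex, and that*
$$(B):\quad\overline{\operatorname{dom}f}\subset S .$$
*Then every bounded run with $\inf\lambda_k>0$ and $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$ converges to a solution of $(P)$, and $f(x^k)\to\inf f$.*

## 4. Inexact Entropic Proximal Point Algorithm

In this section, $\omega$ is a modulus and $\psi$ is its gauge. We first test (5) along a segment, a standard device for smooth kernels (see [15]).

**Lemma 4.1.** *For every run, every $v\in\overline S\cap\operatorname{dom}f$ and every $t\in(0,1]$,*
$$\lambda_k(f(x^k)-f(v))+D(v,x^k)\le D(v,x^{k-1})+\frac{D(x^k+t(v-x^k),x^k)+\delta_k}t.\tag{6}$$
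*Consequently, if (1) holds and $x^k\in B(u,r)$, then*
$$\lambda_k(f(x^k)-f(v))+D(v,x^k)\le D(v,x^{k-1})+c\,\psi(\delta_k).\tag{7}$$

*Proof.* Put $z=x^k+t(v-x^k)$. The convexity of $f$ and (5) give
$$t\lambda_k(f(x^k)-f(v))\le D(z,x^{k-1})-D(x^k,x^{k-1})+\delta_k .$$
Applying (2) to $(z,x^k,x^{k-1})$ and to $(v,x^k,x^{k-1})$, we get
$$D(z,x^{k-1})-D(x^k,x^{k-1})=D(z,x^k)+t\big[D(v,x^{k-1})-D(v,x^k)-D(x^k,x^{k-1})\big].$$
Since $D(x^k,x^{k-1})\ge0$, this proves (6). Taking the infimum over $t$ and using $c\ge1$ gives (7). $\square$

**Theorem 4.2.** *Suppose that a run with $\sum\psi(\delta_k)<\infty$ has a cluster point $u$ at which $Q_\omega(u,u)$ holds. Then*
$$x^k\to u\qquad\text{and}\qquad\sum\lambda_k(f(x^k)-f(u))<\infty .$$
*If moreover $\sigma_k\to\infty$, then $0\le f(x^k)-f(u)=o(1/\sigma_k)$.*

*Proof.* Since $f$ is closed and $f(x^k)$ is nonincreasing, $f(u)\le f(x^k)$ for all $k$. Let $c,r$ be given by $Q_\omega(u,u)$. By Lemma 2.4, applied twice, there is $\rho>0$ such that for $x,y\in S$,
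$$D(u,y)\le\rho\ \text{ and }\ D(x,y)\le\rho\quad\Longrightarrow\quad\|x-u\|\le r.\tag{8}$$
Put
$$W_k=D(u,x^k)+c\sum_{j>k}\psi(\delta_j).$$
By $H_4$, $\liminf W_k=0$.

Suppose that $W_{k-1}\le\rho$. Taking $z=u$ in (5), we obtain
$$D(x^k,x^{k-1})\le D(u,x^{k-1})+\delta_k\le W_{k-1}\le\rho .$$
By (8), $x^k\in B(u,r)$. So (7) applies with $v=u$ and gives
$$\lambda_k(f(x^k)-f(u))+W_k\le W_{k-1}.\tag{9}$$
In particular $W_k\le\rho$, and by induction (9) holds for all large $k$.

Hence $W_k\to0$, and $x^k\to u$ by Lemma 2.4. Summing (9) gives $\sum\lambda_kg_k<\infty$, where $g_k=f(x^k)-f(u)$ is nonnegative and nonincreasing. If $\sigma_k\to\infty$, then $g_k\to0$. For $k>m$ we have
$$\sigma_kg_k\le\sigma_mg_k+\sum_{j>m}\lambda_jg_j .$$
Letting $k\to\infty$ and then $m\to\infty$ gives $\sigma_kg_k\to0$. $\square$

We next identify the limit. Points that are optimal on a face but not globally correspond to the spurious stationary points of Chen, Li and So [4].

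**Proposition 4.3.** *In the situation of Theorem 4.2, let $\sigma_k\to\infty$.*

(a) *If $v\in F(u)$ and $Q_\omega(u,v)$ holds, then $f(u)\le f(v)$.*

(b) *Let $\limsup\lambda_k>0$. If $v\in F(u)$ and $t\mapsto h(u+t(v-u))$ is differentiable at $0$, then $f(u)\le f(v)$. In particular, $u$ solves $(P)$ if $u\in S$.*

(c) *If $D_h$ is jointly convex, $\inf\lambda_k>0$ and $\varepsilon_k=o(d_k)$, then $u$ solves $(P)$.*

*Proof.* In each part, suppose that $\gamma=f(u)-f(v)>0$.

(a) For large $k$, (7) gives $\gamma\lambda_k\le D(v,x^{k-1})-D(v,x^k)+c\psi(\delta_k)$. Summation contradicts $\sigma_k\to\infty$.

(b) For small $t>0$, the points $z_\pm=u\pm t(v-u)$ belong to $\overline S$, and $f(x^k)-f(z_+)\ge t\gamma$. By (5) and (4),
$$t\gamma\lambda_k\le D(z_+,x^{k-1})+\delta_k\le2D(u,x^{k-1})+h(z_+)+h(z_-)-2h(u)+\delta_k .$$
Let $k\to\infty$ along a subsequence on which $\lambda_k\ge\underline\lambda>0$. We get $t\gamma\underline\lambda\le h(z_+)+h(z_-)-2h(u)=o(t)$, which is impossible.

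(c) First take $v\in S\cap\operatorname{dom}f$. Put $\underline\lambda=\inf\lambda_k$, choose $M\ge1$ with $\|x^k-v\|\le M$ for all $k$, and let $s_k=d_k/(4M)$. The point
$$b_k=x^k+\frac{s_k}{1-s_k}(x^k-v)$$
belongs to $S$. For small $\tau>0$,
$$x^k=(1-s_k)b_k+s_kv,\qquad x^k+s_k\tau(v-x^k)=(1-s_k)b_k+s_k\big(v+\tau(v-x^k)\big).$$
Joint convexity and the differentiability of $h$ at $v$ give
$$D(x^k+s_k\tau(v-x^k),x^k)\le s_kD(v+\tau(v-x^k),v)\le s_k\tau\,\kappa(\tau),$$
where $\kappa$ does not depend on $k$ and $\kappa(\tau)\to0$ as $\tau\to0$.

Fix $\tau$ with $\kappa(\tau)\le\underline\lambda\gamma/3$. For large $k$ we have $\varepsilon_k/(s_k\tau)\le\gamma/3$. Then (6), with $t=s_k\tau$, gives
$$D(v,x^k)\le D(v,x^{k-1})-\underline\lambda\gamma/3$$
for all large $k$, which is impossible.

Thus $f(u)\le f(v)$ for all $v\in S$. For $v\in\overline S$, apply this to $(1-\eta)v+\eta x^0$, use the convexity of $f$, and let $\eta\to0$. $\square$

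For the converse, we use the points where (1) fails to hold the $x$-component of the iterate fixed at very small cost. Meanwhile the extra coordinate travels a fixed distance. Stalling an iterate against a linear function is also the mechanism of the lower bounds in [15].

**Proposition 4.4.** *Suppose that $Q_\omega(u,u)$ fails at some $u\in\overline S$. Then there are bounded runs with $\lambda_k\ge1$ and $\sum\psi(\delta_k)<\infty$, for Lipschitz convex objectives attaining their minimum, of each of the following kinds:*

(a) *a run for $\hat h$ having both $(u,0)$ and $(u,1)$ as cluster points;*

(b) *a run for $h$ that converges to the minimizer $u$, with $\limsup\sigma_k(f(x^k)-f(u))=\infty$.*

*If $u\in S$, such runs also exist with $\lambda_k\equiv1$ and closed convex objectives satisfying $(B)$.*

*Proof.* **Step 1: choice of points.** There are $a_j\in S$ with $a_j\to u$, and $t_j\in(0,1]$, such that $b_j=a_j+t_j(u-a_j)$ satisfies
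$$D(b_j,a_j)>j\,t_j\,\omega(t_j).$$
Since $D(b_j,a_j)\le t_jD(u,a_j)$, hypothesis $H_4$ gives $jt_j\le j\omega(t_j)\to0$. So for large $j$ we have $t_j\le1/2$ and $b_j\in S$. Put
$$p_j=\nabla h(a_j)-\nabla h(b_j),\qquad\beta_j=\langle p_j,a_j-u\rangle .$$
By (3),
$$D(a_j,b_j)\le t_j\beta_j,\qquad j\,\omega(t_j)<\beta_j\le2D(u,a_j)\to0 .$$
For large $j$ we may take $t=\sqrt j\,t_j\le1$ in the definition of $\psi$. This gives
$$\psi(t_j\beta_j)\le\sqrt j\,\omega(t_j)+\beta_j/\sqrt j\le2\beta_j/\sqrt j .$$
Also, for fixed $j$, $D(a_i,a_j)\to D(u,a_j)>0$ as $i\to\infty$. After passing to a subsequence and renumbering, we may therefore assume that for all $j\ge1$
$$\beta_j\le1,\qquad\psi(t_j\beta_j)\le2^{-j}\beta_j,\qquad\psi(2D(u,a_j))\le2^{-j},\tag{10}$$
$$\beta_{j+1}+D(a_{j+1},a_j)\le2D(u,a_j),\qquad\langle p_j,a_i-u\rangle\le\beta_j/2\quad(i>j).\tag{11}$$

**Step 2: the objective.** Let $N_j=\lceil8/\beta_j\rceil\le9/\beta_j$ and $s_j=(-1)^{j+1}/N_j$. Define the affine functions
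$$\ell_j(x,\xi)=\langle p_j,x-u\rangle-\tfrac34\beta_j-s_j\xi .$$
For $\xi\in[0,1]$ we have
$$\tfrac18\beta_j\le\ell_j(a_j,\xi)\le\tfrac38\beta_j,\qquad\ell_j(u,\xi)<0,\qquad\ell_j(a_i,\xi)<0\quad(i>j).\tag{12}$$
Choose recursively $\Lambda_j\ge\max\{1,\|p_j\|\}$ so large that
$$\frac{\max\{3\beta_j/8,\ \|p_j\|\,\|a_i-u\|\}}{\Lambda_j}\le\frac{\beta_i}{8\Lambda_i}\qquad(i<j).\tag{13}$$
Put
$$f=\max\Big\{0,\ \sup_j\ell_j/\Lambda_j\Big\}.$$
This function is convex, Lipschitz and nonnegative, and it vanishes on $\{u\}\times[0,1]$. For $\xi\in[0,1]$ we have $\ell_j(a_i,\xi)\le\|p_j\|\|a_i-u\|$. Hence (12) and (13) give
$$f(a_j,\xi)=\ell_j(a_j,\xi)/\Lambda_j\qquad(0\le\xi\le1).\tag{14}$$

**Step 3: the run.** Start at $(a_1,0)$. Stage $j$ consists of $N_j$ steps
$$(a_j,\xi)\longmapsto(a_j,\xi+s_j),\qquad\lambda=\Lambda_j .$$
These steps carry $\xi$ from $0$ to $1$ if $j$ is odd, and from $1$ to $0$ if $j$ is even. By (14), each of them decreases $f$.

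The function $\ell_j+D_{\hat h}(\cdot,(a_j,\xi))$ has zero gradient at $(b_j,\xi+s_j)$. Its value at $(a_j,\xi+s_j)$ therefore exceeds its minimum by $D(a_j,b_j)\le t_j\beta_j$. Moreover $\Lambda_jf\ge\ell_j$ everywhere, with equality at the new point. So (5) holds with $\delta=t_j\beta_j$.

After stage $j$, make one step $(a_j,\xi)\mapsto(a_{j+1},\xi)$ with $\lambda=\Lambda_{j+1}$. By (12)–(14), it does not increase $f$. Since $f\ge0$, it satisfies (5) with $\delta=\beta_{j+1}+D(a_{j+1},a_j)$.

By (10) and (11),
$$\sum_k\psi(\delta_k)\le\sum_j\big(N_j2^{-j}\beta_j+2^{-j}\big)\le10 .$$
The run is bounded and accumulates at $(u,0)$ and $(u,1)$. This proves (a).

For (b), delete the variable $\xi$ and the terms $s_j\xi$, and let stage $j$ consist of $jN_j$ steps that stay at $a_j$. The same verification gives (5), and $\sum\psi(\delta_k)\le\sum(9j+1)2^{-j}<\infty$. Now $x^k\to u$ and $f(u)=0$. At the end of stage $j$,
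$$\sigma_kf(x^k)\ge jN_j\Lambda_j\cdot\frac{\beta_j}{4\Lambda_j}\ge2j .$$

Finally, let $u\in S$. Then $p_j\to0$ by $H_1$. So the subsequence in Step 1 can be chosen such that $\|p_j\|\le1$, (13) holds with $\Lambda_j\equiv1$, and all $a_j$ lie in a ball $B(u,r)\subset S$. Adding to $f$ the indicator function of $\{x\in B(u,r)\}$ preserves (5) and gives $(B)$. $\square$

We can now state the main result. Call a run *$\psi$-admissible* if it is bounded, $\inf\lambda_k>0$ and $\sum\psi(\lambda_k\varepsilon_k)<\infty$.

**Theorem 4.5.** *Let $h\in G(S)$, and let $\omega$ be a modulus with gauge $\psi$. The following statements are equivalent, where the objective ranges over all proper closed convex functions.*

1. *$h$ satisfies $H_7(\omega)$.*
2. *Every $\psi$-admissible run for $h$ converges to a point $x^*$, with $f(x^k)-f(x^*)=o(1/\sigma_k)$.*
3. *Every $\psi$-admissible run for $h$ converges to a point $x^*$, with $f(x^k)-f(x^*)=O(1/\sigma_k)$.*
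4. *Every $\psi$-admissible run for $\hat h$ converges.*

*If only objectives satisfying $(B)$ are allowed, the equivalence holds with statement 1 replaced by "$Q_\omega(u,u)$ holds for every $u\in S$". Under that condition and $(B)$, the limits are minimizers.*

*Proof.* Theorem 4.2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear.

The extra coordinate of $\hat h$ adds at most $r^2t^2/2\le r^2t\omega(t)/2$ to the left side of (1) when $v=u$. So $Q_\omega(u,u)$ for $h$ implies the same property for $\hat h$ at every point $(u,\xi)$. Theorem 4.2 then gives $1\Rightarrow4$.

Parts (b) and (a) of Proposition 4.4 give $3\Rightarrow1$ and $4\Rightarrow1$, respectively.

Under $(B)$, all cluster points lie in the open zone. The same proof then applies, using the last assertion of Proposition 4.4. The limits are minimizers by Proposition 4.3(b). $\square$

By Example 2.6, no gauge works for all strongly convex kernels on $\mathbb R^2$. In particular, the $C^2$ and joint convexity assumptions cannot both simply be deleted from Theorem 3.1. If joint convexity is kept, we obtain the following.

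**Corollary 4.6.** *Let $h\in G(S)$ with $\operatorname{Im}\nabla h=\mathbb R^n$ and $D_h$ jointly convex. Consider a bounded run with $\sum\lambda_k=\infty$ and $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$. Then:*

(a) *$x^k$ converges to a point $x^*$ that minimizes $f$ on $F(x^*)$, and $f(x^k)-f(x^*)=o(1/\sigma_k)$;*

(b) *$x^*$ solves $(P)$ if $x^*\in S$, or if $\inf\lambda_k>0$ and $\varepsilon_k=o(d_k)$.*

*Proof.* Combine Proposition 2.5(b), Theorem 4.2, and parts (a) and (c) of Proposition 4.3. $\square$

This contains Theorem 3.1, because $(B)$ forces $x^*\in S$. Example 4.8 below shows that $o(d_k)$ cannot be replaced by $O(d_k)$.

It remains to measure how far from optimal a boundary limit can be. We do this for the Shannon entropy, without assuming that the run is bounded. A logarithmic dependence on the error also appears in a regret lower bound of [15].

**Theorem 4.7.** *Let $h(x)=\sum x_i\log x_i$ and $S=(0,\infty)^n$. Fix $x^0\in S$ and $0<R<R'$, and put $\mu=\min_ix^0_i$. There is $E_0\in(0,1)$, depending only on $x^0$, $R$ and $R'$, with the following property.*

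*Suppose that $(P)$ has a solution $u$ with $D(u,x^0)\le R$, and let $0<E\le E_0$. Then every run from $x^0$ with $\sum\lambda_k=\infty$ and $\sum\sqrt{\lambda_k\varepsilon_k}\le E$ satisfies*
$$\lim f(x^k)-f(u)\le\frac{R'}{2\mu\log(1/E)}\,\big(f(x^0)-f(u)\big).\tag{15}$$
*The statement becomes false if the number $2$ is replaced by a larger constant.*

*Proof.* The inequality $\log s\le s-1$, applied to $s=\sqrt{y_i/x_i}$, gives
$$D(x,y)=\sum\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big)\ge\sum(\sqrt{x_i}-\sqrt{y_i})^2.\tag{16}$$
The function $\Phi_k=\lambda_kf+D(\cdot,x^{k-1})$ is closed and coercive, so it has a minimizer $y^k$. Since $\operatorname{dom}f$ meets $S$, the subdifferential sum rule gives $y^k\in S$ and $\nabla h(x^{k-1})-\nabla h(y^k)\in\lambda_k\partial f(y^k)$. By (2), $\Phi_k(z)\ge\Phi_k(y^k)+D(z,y^k)$ for all $z\in\overline S$. Together with (5), this gives, for $v\in\overline S\cap\operatorname{dom}f$,
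$$D(x^k,y^k)\le\delta_k,\qquad\lambda_k(f(x^k)-f(v))+D(v,y^k)\le D(v,x^{k-1})+\delta_k.\tag{17}$$
The first inequality is also found in [9, Proposition 4.6].

Fix $R_1=(R+R')/2$. Put
$$\eta=\frac{R'}{2\mu\log(1/E)},\qquad v=(1-\eta)u+\eta x^0,\qquad m=e^{-1}\eta\mu\,E^{2R_1/R'} .$$
As $E\to0$, the numbers $\eta$, $m$ and $E/\sqrt m$ tend to $0$. We may thus assume $\eta<1$, $m\le1$ and $E\le\sqrt m/2$. Note that $D(v,x^0)\le R$ and $v_i\ge\eta\mu$.

Let $y\in S$ satisfy $D(v,y)\le R_1$. By (16), $\|v\|$ and $\|y\|$ are bounded in terms of $x^0$ and $R_1$. Also $v_i\log(v_i/y_i)-v_i\le R_1$, so
$$y_i\ge v_ie^{-1-R_1/v_i}\ge m .$$
If moreover $D(x,y)\le\delta\le E^2$, then (16) gives $|\sqrt{x_i}-\sqrt{y_i}|\le\sqrt\delta$ and $\sqrt{x_i}\ge\sqrt m/2$. Hence $\log(y_i/x_i)\le4\sqrt{\delta/m}$, and
$$D(v,x)-D(v,y)=\sum\Big(v_i\log\frac{y_i}{x_i}+x_i-y_i\Big)\le C\sqrt{\delta/m},\tag{18}$$
where $C$ depends only on $x^0$ and $R_1$. Choose $E_0$ so small that also $(C+1)E/\sqrt m\le R_1-R$ for $E\le E_0$.

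Suppose that $\gamma=\lim f(x^k)-f(v)>0$. We claim that for all $k$,
$$\gamma\sigma_k+D(v,x^k)\le R+(C+1)\sum_{j\le k}\sqrt{\delta_j/m}\le R_1 .$$
This holds for $k=0$. If it holds for $k-1$, then (17) and $\delta_k\le\sqrt{\delta_k/m}$ give $D(v,y^k)\le R_1$. So (18) applies to $(x^k,y^k)$, and adding it to (17) proves the claim for $k$.

The claim contradicts $\sigma_k\to\infty$. Therefore
$$\lim f(x^k)\le f(v)\le f(u)+\eta\,(f(x^0)-f(u)),$$
which is (15). Sharpness follows from the next example. $\square$

**Example 4.8.** Take the Shannon entropy with $n=2$, $x^0=(1,1)$ and $\lambda_k=1$. Let $1<a<b$, $M\ge2$ and $\gamma=(b-a)\log a$. Define
$$\ell(z)=(b-z_1)\log a+Mz_2,\qquad f(z)=\max\{0,\ \ell(z),\ \gamma-M^2z_2\}.$$
The minimum value $0$ is attained at $u=\big(b+\gamma/(M\log a),\ \gamma/M^2\big)$, and $f(x^0)=M+(b-1)\log a$. For $k\ge1$, put
$$x^k=(a,s_k),\qquad s_k=\frac{4^{-k}e^{-M}}{M+e^{M^2}},\qquad\varepsilon_k=4^{1-k}e^{-M}.$$
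Then $f(x^k)=\ell(x^k)=\gamma+Ms_k$, so the values decrease to $\gamma$. We check the first line of (5).

For $k=1$, the function $\ell+D(\cdot,x^0)$ is minimal at $y=(a,e^{-M})$. Its value at $x^1$ exceeds its minimum by $D(x^1,y)\le e^{-M}$. Since $f\ge\ell$ with equality at $x^1$, (5) holds.

For $k\ge2$, the bound $f(z)\ge\gamma-M^2z_2$ shows that the infimum of the subproblem is at least $\gamma-s_{k-1}(e^{M^2}-1)$. Its value at $x^k$ is at most $\gamma+Ms_k+s_{k-1}$. The difference is at most $s_{k-1}(M+e^{M^2})=\varepsilon_k$.

Thus $\{x^k\}$ is a run. It converges to the nonoptimal point $(a,0)$, although $\varepsilon_k/d_k$ is constant.

Here $\mu=1$ and $E=\sum\sqrt{\varepsilon_k}=2e^{-M/2}$. As $M\to\infty$,
$$2\log(1/E)\,\frac{\lim f(x^k)-f(u)}{f(x^0)-f(u)}\to\gamma,\qquad D(u,x^0)\to b\log b-b+2 .$$
Take $b>e$, $a=b/\log b$, $R=b\log b$ and $R'=R+1$. Then $D(u,x^0)\le R$ for large $M$, and $\gamma/R'\to1$ as $b\to\infty$. So no constant larger than $2$ is possible in (15).

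## 5. Conclusion

For bounded runs with $\inf\lambda_k>0$, the radial curvature of the kernel decides exactly which gauges preserve both convergence and the rate $O(1/\sigma_k)$. For kernels with a Euclidean coordinate, it decides convergence itself. In particular, under the tolerance $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$:

- If $D_h$ is jointly convex and $\nabla h$ is onto, Corollary 4.6 contains the main theorem of [9]. It also covers boundary solutions when $\varepsilon_k=o(d_k)$.
- If $h(x)=\sum|x_i|^p$ with $1<p<\infty$, these runs converge to a minimizer, although $\nabla h$ is not locally Lipschitz for $p<2$.
- If $h$ is the Shannon entropy, these runs always converge, and (15) gives the sharp worst-case loss of optimality for small total error.

Two restrictions should be kept in mind. Our proofs use the descent requirement in (5), which is part of the algorithm of [9]. Also, for a kernel without a Euclidean coordinate, we prove that $H_7(\omega)$ is necessary for convergence with the rate, and we do not claim that it is necessary for convergence alone.

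## References

[1] A. Auslender, *Numerical methods for nondifferentiable convex optimization*, Mathematical Programming Study, 30 (1987), 102–126.

[2] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3(3) (1993), 538–543.

[3] H. Chen, J. Fan and A. M.-C. So, *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536.

[4] H. Chen, J. Li and A. M.-C. So, *Spurious stationarity and hardness results for Bregman proximal-type algorithms*, arXiv:2404.08073.

[5] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Math. Oper. Res., 18(1) (1993), 202–226.

[6] J. Eckstein, *Approximate iterations in Bregman-function-based proximal algorithms*, Math. Program., 83 (1998), 113–123.

[7] F. Hanzely, P. Richtárik and L. Xiao, *Accelerated Bregman proximal gradient methods for relatively smooth convex optimization*, Comput. Optim. Appl., 79 (2021), 405–440.

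[8] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proceedings of ICML (2013), 427–435.

[9] S. Kabbadj, *Inexact version of the entropic proximal point algorithm*, JS Publication.

[10] S. Kabbadj, *Inexact version of Bregman proximal gradient algorithm*, Abstr. Appl. Anal. (2020), Article 1963980.

[11] K. C. Kiwiel, *Proximal minimization methods with generalized Bregman functions*, SIAM J. Control Optim., 35(4) (1997), 1142–1168.

[12] E. Pauwels, *On the nature of Bregman functions*, Oper. Res. Lett., 57 (2024).

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, (1970).

[14] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14(5) (1976), 877–898.

[15] O. Schlisselberg, U. Sherman, T. Koren and Y. Mansour, *The hidden cost of approximation in online mirror descent*, arXiv:2511.22283.

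[16] M. V. Solodov and B. F. Svaiter, *An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions*, Math. Oper. Res., 25(2) (2000), 214–230.

[17] L. Yang and K.-C. Toh, *Bregman proximal point algorithm revisited: a new inexact version and its inertial variant*, SIAM J. Optim., 32(3) (2022), 1523–1554.
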